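# Sparsest Matrix Logarithms under System Aliasing: Uniqueness and Smoothed Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the recovery of the $A$-matrix of a continuous-time linear system as the sparsest real logarithm of its sampled transition matrix. The sampling period is arbitrary and the zero pattern is unknown. Yue, Thunberg and Gonçalves obtained uniqueness up to a finite equivalence class under a norm constraint. For every zero pattern and almost every choice of the nonzero entries, we determine all sparsest logarithms, with no norm constraint. They all have the true pattern, and an explicit graph condition is necessary and sufficient for almost-everywhere uniqueness. We then give an algorithm that finds the pattern and approximates a sparsest logarithm. For each pattern, it succeeds on all matrices with $|hA_{uv}|\le R$ outside a set of volume $2^{-s}$, where $h$ is the sampling period. Its running time, and the number of correct input bits it needs, are polynomial in the dimension, $R$ and $s$. In the worst case the problem is NP-hard.

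## I. INTRODUCTION

In a linear state-space model $\dot x=Ax$, the nonzero entries of $A$ are the links of a network. Full-state samples with period $h$ reveal at most $e^{hA}$. When sampling is slow, as is common in biology, $hA$ need not be the principal logarithm of this matrix. The other real logarithms, called system aliases, fit the data equally well and may describe different networks.

Yue, Thunberg and Gonçalves [1] proposed to select the sparsest alias. They showed that it is unique up to a finite equivalence class if a weighted norm is confined to a suitable interval [1, Prop. 14], and they noted that it can be found by enumeration. The journal paper [2] gives an algorithm for the case without aliasing and treats the aliased case theoretically. In econometrics, aliasing was studied by Phillips [3] and by Hansen and Sargent [4]. Blevins [5] gave a rank condition under which $\lfloor n/2\rfloor$ linear restrictions, known in advance, identify $A\in\mathbb R^{n\times n}$. The recent guarantees for generator estimation in [6] assume a norm bound that fixes the branch of the logarithm. In [7], random local Hamiltonians from a prescribed nondegenerate family are learned efficiently, up to scale, from one long evolution time.

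This paper treats every zero pattern, and no zero position is known in advance. Theorem 8 lists the sparsest aliases of almost every matrix with a given pattern, and decides for which patterns there is only one. The main result, Theorem 13, replaces enumeration by a polynomial-time algorithm that succeeds outside a set of exponentially small volume. The algorithm needs polynomially many correct bits of $e^{hA}$, so the noise it is proved to tolerate is exponentially small. Proposition 15 shows that an exceptional set is unavoidable unless P = NP.

Several of our methods have precedents. Lattice reduction was used to solve random integer equations by Lagarias and Odlyzko [8] and Frieze [9], and for regression by Zadik and Gamarnik [10]. Bounding small values of integer combinations of functions through their derivatives is standard in metric Diophantine approximation [11]. Proving transitivity of monodromy through incidence varieties follows Harris [12]. Cubitt, Eisert and Wolf [13] used the branches of the logarithm to prove NP-hardness of a different problem, Markov embeddability. We first recall three known results.

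### A. Real logarithms

Call a matrix *nonresonant* if no two of its eigenvalues differ by a nonzero element of $2\pi i\mathbb Z$. Let $P_\lambda$ be the spectral projector of $A$ at the eigenvalue $\lambda$. An integer vector $k=(k_\lambda)$ is *admissible* if $k_{\bar\lambda}=-k_\lambda$ for all $\lambda$. In particular, it vanishes at real eigenvalues.

**Theorem 1** (see [14, Thms. 1.27, 1.28, 10.13]). *Let $A$ be real and nonresonant. The nonresonant real logarithms of $e^A$ are the matrices*
$$A+2\pi iF(k),\qquad F(k):=\sum_\lambda k_\lambda P_\lambda, \tag{1}$$
*with $k$ admissible. The Fréchet derivative of $\exp$ at $A$ is invertible.*

### B. Lattice reduction

**Theorem 2** (Babai [15]). *Given $m$ linearly independent rational vectors and a rational target, one can compute in polynomial time an integer combination of the vectors whose Euclidean distance to the target is at most $2^{m/2}$ times the minimum.*

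### C. Nonnegative matrices

**Theorem 3** (Perron–Frobenius). *Let $A$ be nonnegative and irreducible, with period $d$ and spectral radius $\lambda>0$. Then $\lambda$ is a simple eigenvalue with positive left and right eigenvectors. Each $\lambda^{-t}(A^t)_{pp}$ has a positive limit as $t\to\infty$ through multiples of $d$. If $d=1$, all other eigenvalues have modulus less than $\lambda$.*

## II. PROBLEM FORMULATIONS

### A. General notation

A *pattern* is a nonempty set $E\subseteq\{1,\dots,n\}^2$. We view it as a digraph, with loops allowed, in which $(u,v)$ is an edge from $u$ to $v$. Put $\nu=|E|$. The matrices that vanish outside $E$ form the spaces $\mathbb R^E$ and $\mathbb C^E$, with coordinates $a=(a_e)_{e\in E}$. Volume and "almost every" refer to Lebesgue measure on $\mathbb R^E$.

A *component* is a strongly connected component $C$ that contains a cycle, possibly a loop. Its *period* $d$ is the greatest common divisor of its cycle lengths. The corresponding principal block of $A$ is denoted by $A_C$.

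**Definition 1** (saturation). For a component $C$ of period 1, let $E^*(C)$ be the set of pairs $(u,v)$ such that some walk from $u$ to $v$ meets $C$. For period 2, require in addition that the walk have odd length. A component is *saturated* if $|C|\ge2$, its period is 1 or 2, and $E^*(C)\subseteq E$.

Saturation can be checked in polynomial time by graph search.

Let $r$ be the largest number of vertices covered by disjoint cycles of $E$. Expanding the determinant gives
$$\chi(a,z):=\det(zI-A)=z^{n-r}\psi(a,z),$$
where $\psi\in\mathbb Z[a,z]$ is homogeneous of degree $r$ and monic in $z$. Put
$$\Delta(a)=\psi(a,0)\operatorname{disc}_z\psi(a,z),\qquad \Omega=\{A\in\mathbb C^E:\Delta\ne0\},$$
with $\Delta=1$ if $r=0$. The polynomial $\Delta$ has degree at most $n^2$. It is nonzero, as one sees by putting generic weights on disjoint cycles covering $r$ vertices and zero elsewhere. Hence $\Omega$ is connected.

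Each $A\in\Omega$ has $r$ nonzero eigenvalues, all simple. Their set $\sigma$ is the disjoint union of the sets $\sigma_C$ of nonzero eigenvalues of the blocks $A_C$. These eigenvalues and their projectors are locally holomorphic on $\Omega$. Thus, for $k\in\mathbb C^\sigma$, the matrix $F(k)$ in (1) is a locally holomorphic function of $A$.

If $C$ has period $d$ and $\omega=e^{2\pi i/d}$, its cyclic classes give a diagonal matrix $T$ such that
$$T^{-1}XT=\omega X\quad\text{for all } X \text{ supported on the edges of } C. \tag{2}$$
In particular, $\omega\sigma_C=\sigma_C$. For $d=2$, we call $k$ *odd on $C$* if $k_{-\lambda}=-k_\lambda$ on $\sigma_C$.

**Definition 2.** For $A\in\Omega$, let $V$ be the space of $k\in\mathbb C^\sigma$ such that $F(k)$ vanishes outside $E$ throughout a neighbourhood of $A$ in $\Omega$. Let $\Lambda$ be the set of $k\in\mathbb Z^\sigma$ that vanish on the unsaturated components and are odd on the saturated components of period 2.

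Both $V$ and $\Lambda$ are preserved when the eigenvalues are continued along a path in $\Omega$. For $V$, this follows from the identity theorem.

### B. Continuous-time linear system identification

Consider $\dot x=Ax$ with full-state measurement. Replacing $A$ by $hA$, we take $h=1$ from now on. A slow sampling rate then corresponds to large entries of $A$. Given $B=e^A$, the problem is
$$\underset{X\in\mathbb R^{n\times n},\ e^X=B}{\operatorname{minimize}}\ \|X\|_0, \tag{3}$$
where $\|X\|_0$ counts nonzero entries. This is problem (11) of [1] without its norm constraint. Non-primary logarithms are allowed.

We will use the polynomials
$$\Theta_j(X)=\det(X\otimes I-I\otimes X-2\pi ijI),\qquad j\in\mathbb Z\setminus\{0\}.$$
A matrix is resonant exactly when some $\Theta_j$ vanishes at it. Each $\Theta_j$ has a constant term of modulus at least 1. So almost every matrix with any given pattern is nonresonant.

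## III. SYSTEM ALIASING AND NETWORK STRUCTURE

### A. Relations among spectral projectors

For a component $C$, define $\Omega_C$ like $\Omega$, using only the edges of $C$. Let $\Gamma_C$ be the group of permutations of $\sigma_C$ obtained by continuation along loops in $\Omega_C$. All lemmas are proved in the Appendix.

**Lemma 4.** *If $C$ has period $d$, then $\Gamma_C$ is transitive on $\sigma_C$. It is also transitive on the ordered pairs $(\lambda,\lambda')\in\sigma_C^2$ with $\lambda^d\ne\lambda'^d$, if there are any.*

**Lemma 5.** *Let $A\in\Omega$, let $C$ have period $d\le2$, and let $\lambda\in\sigma_C$. Put $G_\lambda=P_\lambda$ if $d=1$, and $G_\lambda=P_\lambda-P_{-\lambda}$ if $d=2$. Then $G_\lambda$ vanishes outside $E^*(C)$.*

*Suppose further that $A$ is positive on $E$, and that $\lambda$ is the spectral radius of $A_C$ and exceeds that of every other block. Then $G_\lambda$ is nonzero at every position of $E^*(C)$.*

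**Proposition 6.** *We have $\Lambda\subseteq V$. Moreover, let $k\in V$ and let $C$ have period $d$.*

(a) *If $d\ge2$, then $k_{\omega\lambda}=\omega k_\lambda$ on $\sigma_C$.*

(b) *If $d\le2$ and $C$ is not saturated, then $k$ is constant on $\sigma_C$.*

*Proof.* The inclusion follows from the first part of Lemma 5.

(a) The $C\times C$ block of $F(k)$ is $\sum_{\lambda\in\sigma_C}k_\lambda P^C_\lambda$, where the $P^C_\lambda$ are the projectors of $A_C$. By (2), $T^{-1}P_\lambda^CT=P^C_{\lambda/\omega}$. Apply (2) to the block of $F(k)$ and compare coefficients.

(b) Suppose that $k$ is not constant on $\sigma_C$, so that $|C|\ge2$. We show that $C$ is saturated. Let $Z$ be the space of vectors supported on $\sigma_C$ that have sum zero (if $d=1$) or are odd (if $d=2$).

*Step 1: $Z\subseteq V$.* Choose finitely many loops in $\Omega_C$ that realize $\Gamma_C$. Fix the other blocks so that their nonzero eigenvalues are distinct and smaller in modulus than all nonzero eigenvalues met on these loops. The loops then lie in $\Omega$. Hence $V$ is invariant under $\Gamma_C$, acting trivially outside $\sigma_C$.

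By transitivity, $k-\gamma k\ne0$ for some $\gamma\in\Gamma_C$. This vector lies in $V\cap Z$, by (a) when $d=2$. The orthogonal projector of $\mathbb C^{\sigma_C}$ onto $V\cap Z$ commutes with $\Gamma_C$, so its entries are constant on orbits of pairs. By Lemma 4, it is a combination of the identity, the all-ones matrix and, if $d=2$, the permutation $\lambda\mapsto-\lambda$. It therefore acts on $Z$ as a scalar. Thus $Z\subseteq V$, and by continuation this holds at every point of $\Omega$.

If $d=2$, each $G_\lambda$ is therefore supported on $E$. Choose $A\in\Omega$ positive on $E$, with the other blocks small. Lemma 5 gives $E^*(C)\subseteq E$, as required.

*Step 2: the case $d=1$.* Suppose that $(u,v)\in E^*(C)\setminus E$. Choose $A_C\in\Omega_C$ with positive edge weights. Let $\lambda$ be its spectral radius, and let $\lambda'\in\sigma_C\setminus\{\lambda\}$ be closest to $\lambda$. Since $|\lambda'|<\lambda$, the midpoint $\zeta=(\lambda+\lambda')/2$ is nonzero. By the choice of $\lambda'$, it is not in $\sigma_C$. Extend $A_C$ to a matrix $A\in\Omega$, positive on $E$, whose other blocks have spectral radius less than $|\zeta|$. Then $\zeta$ is not an eigenvalue of $A$.

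Write $P=P_\lambda=xy^T$ and $P'=P_{\lambda'}=x'y'^T$. By Step 1 and Lemma 5,
$$P-P'\in\mathbb C^E,\qquad x'_uy'_v=x_uy_v\ne0. \tag{4}$$
The matrix $A_t=A+t(P-P')$ lies in $\Omega$ for all but finitely many $t\in\mathbb C$. Its eigenvalues $\lambda+t$ and $\lambda'-t$ belong to $C$ and have projectors $P$ and $P'$.

Let $(p,q)$ be an edge of $C$, and put $D=e_pe_q^T$ and $\Pi=I-P-P'$. Take $t\ne t_0$ close to $t_0=(\lambda'-\lambda)/2$. At $A_t$, the derivatives of the two projectors in the direction $D$ are $PDY+YDP$ and $P'DY'+Y'DP'$, with the reduced resolvents
$$Y=\frac{P'}{\lambda-\lambda'+2t}+((\lambda+t)I-A)^{-1}\Pi,\qquad 
Y'=\frac{-P}{\lambda-\lambda'+2t}+((\lambda'-t)I-A)^{-1}\Pi .$$
By Step 1, these two derivatives have the same $(u,v)$ entry. The terms containing $\Pi$ stay bounded as $t\to t_0$. Comparing the poles gives $(PDP'+P'DP)_{uv}=0$, that is,
$$x_uy'_v\;y_px'_q+x'_uy_v\;y'_px_q=0. \tag{5}$$

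The restrictions of $x$ and $y$ to $C$ are Perron vectors, so they have no zero entry. By (4) and (5), the ratio $\rho_q=x'_q/x_q$ is the same for all out-neighbours $q\in C$ of $p$. Row $p$ of the eigenvector equations of $A_C$ then gives $\lambda'x'_p=\rho_q\lambda x_p$. Hence $\rho_q=(\lambda'/\lambda)\rho_p$ on every edge of $C$. Since $\rho\neq0$, following a cycle gives $|\lambda'|=\lambda$, a contradiction. $\square$

Call $k$ *balanced* if it has sum zero on every $\sigma_C$. Admissible vectors are balanced.

**Corollary 7.** *A balanced integer vector $k\notin\Lambda$ has Euclidean distance at least $1/(2n)$ from $V$.*

*Proof.* Suppose that the distance is smaller. On a component of period $d\ge2$, Proposition 6(a) gives $|k_{\omega\lambda}-\omega k_\lambda|<1/n$. If $d=2$, then $k$ is odd there. If $d\ge3$, taking imaginary parts and using $\sin(2\pi/d)\ge2/d\ge 2/n$ gives $k_\lambda=0$. On an unsaturated component with $d\le2$, the entries of $k$ differ by less than 1, by Proposition 6(b). They are therefore equal, and hence zero. So $k\in\Lambda$. $\square$

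### B. The sparsest aliases

**Theorem 8** (classification). *For every pattern $E$ and almost every $A\in\mathbb R^E$, the solutions of (3) are exactly the matrices*
$$A+2\pi iF(k),\qquad k\in\Lambda\ \text{admissible},$$
*and each has support $E$. If $E$ has no saturated component, then $A$ is the only solution for almost every $A$. Otherwise there are infinitely many solutions for all $A$ in a set of positive volume.*

*Proof.* Let $\mathcal R$ be the set of resonant real matrices with at most $\nu$ nonzero entries. It lies in finitely many coordinate subspaces of dimension $\nu$ and is a null set in each. As $\exp$ is locally Lipschitz, $\exp(\mathcal R)$ has $\nu$-dimensional Hausdorff measure zero. By Theorem 1, countably many open sets on which $\exp$ has a Lipschitz inverse cover the nonresonant matrices. So almost every $A\in\mathbb R^E$ is nonresonant and satisfies $e^A\notin\exp(\mathcal R)$. For such $A$, every solution of (3) has the form (1).

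Cover $\Omega\cap\mathbb R^E$ by countably many polydiscs in $\Omega$ with real centres. On each, fix a balanced integer vector $k$ and consider $X=A+2\pi iF(k)$ as a holomorphic function of $A$. Scaling $A$ does not change its projectors, so
$$\sum_{e\in E}a_e\,\partial_eX_{uv}=A_{uv}. \tag{6}$$
Thus $X_{uv}\not\equiv0$ for $(u,v)\in E$. If $k\in\Lambda$, then $X$ vanishes outside $E$ by Proposition 6. If $k\notin\Lambda$, some entry outside $E$ is not identically zero, by Corollary 7. Discard the real zeros of all these countably many nonzero functions, which form a null set. The first assertion follows.

If no component is saturated, then $\Lambda=\{0\}$. A saturated component $C$ contains a cycle of length 2. Weights near $1$ and $-1$ on this cycle, and small weights elsewhere, give an open set of matrices with a nonreal $\lambda\in\sigma_C$. Let $\mathbf e_\lambda$ denote the unit vectors of $\mathbb C^\sigma$. Take $k=\mathbf e_\lambda-\mathbf e_{\bar\lambda}$ if $d=1$, and $k=\mathbf e_\lambda-\mathbf e_{\bar\lambda}-\mathbf e_{-\lambda}+\mathbf e_{-\bar\lambda}$ if $d=2$. Then $k\ne0$, and all its integer multiples are admissible and lie in $\Lambda$. $\square$

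*Remark 1.* Uniqueness holds almost everywhere for every pattern without a cycle of length 2. Among strongly connected patterns with $n\ge2$, it fails only for the full pattern and for complete bipartite graphs with edges in both directions. The latter include the two-way star, which has only $2(n-1)$ edges.

## IV. SYSTEM ALIASING AND FINITE PRECISION

Fix integers $R,s\ge1$, and put
$$N=n+R+s,\qquad H=2^{n+1}n^2R .$$
Call a quantity *moderate* if it is at most $2^{N^c}$, where $c$ is an absolute constant. In particular, $c$ does not depend on $E$ or $A$.

### A. A gap between zero and nonzero entries

We need a quantitative form of Theorem 8. The entries of $F(k)$ are algebraic functions of $A$, but the obvious bound on their degree is $n!$, which is too large for our purpose. We use their derivatives of order at most $n$ instead.

**Lemma 9.** *Let $f$ be a complex polynomial in $\nu$ variables, of degree at most $D$ in each, with a coefficient of modulus at least $b$. Let $0<\theta\le1$. Then $|f|\ge b(\theta/4)^{\nu D}$ on $[-1,1]^\nu$, except on a fraction at most $\nu D\theta$ of this cube.*

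**Lemma 10.** *For every $E$ there is a nonzero $\mu\in\mathbb Z[a]$, of degree at most $2n^3$, with the following property. If $1/\beta$ is moderate, there is a moderate $M\geq1$ such that, for all $A_0\in[-R,R]^E$ with $|\Delta(A_0)|\ge\beta$ and $|\mu(A_0)|\ge\beta$:*

(a) *the polydisc of radius $1/M$ about $A_0$ lies in $\Omega$, and $\|P_\lambda\|\le M$ on it for all $\lambda\in\sigma$;*

(b) *for each $k\notin V$ there are $(u,v)\notin E$ and a multi-index $\alpha$ with $|\alpha|<n$ such that*
$$|\partial^\alpha F(k)_{uv}(A_0)|\ge\operatorname{dist}(k,V)/M .$$

**Proposition 11** (gap). *There is an absolute integer $c_0$ such that the following holds with $\eta=2^{-N^{c_0}}$. For every $E$, all $A\in[-R,R]^E$ outside a set of volume at most $2^{-s}$ lie in $\Omega$ and satisfy*

(i) *$|e^\lambda-e^{\lambda'}|\ge\eta$ for any two distinct eigenvalues $\lambda,\lambda'$.*

*Moreover, for these $A$ and every admissible $k$ with $\|k\|_\infty\le2H$, the matrix $X=A+2\pi iF(k)$ satisfies*

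(ii) *$|X_{uv}|\ge\eta$ for all $(u,v)\in E$;*

(iii) *$|X_{uv}|\ge\eta$ for some $(u,v)\notin E$, unless $k\in\Lambda$.*

*Proof.* Consider the polynomials $\Delta$, $\mu$, the coordinates $a_e$, and $\Theta_j$ for $1\le|j|\le nR$. Each has degree at most $2n^3$ and a coefficient of modulus at least 1. This remains true after the substitution $a\mapsto Ra$. The volume $(2R)^\nu$ is moderate. By Lemma 9 there is therefore a $\beta$, with $1/\beta$ moderate, such that all these polynomials have modulus at least $\beta$ on a set $\mathcal G\subseteq[-R,R]^E$ whose complement has volume at most $2^{-s-1}$.

All eigenvalues have modulus at most $nR$. Hence each factor $\lambda-\lambda'-2\pi ij$ of $\Theta_j$, and each factor $\lambda$ or $\lambda-\lambda'$ of $\Delta$, has a moderate reciprocal on $\mathcal G$. For $|j|>nR$ we have $|\lambda-\lambda'-2\pi ij|\ge1$. So $1/\operatorname{dist}(\lambda-\lambda',2\pi i\mathbb Z)$ is moderate for distinct eigenvalues. Together with $|e^{\lambda'}|\ge e^{-nR}$, this gives (i) on $\mathcal G$.

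Fix $A_0\in\mathcal G$. For each balanced integer $k$ with $\|k\|_\infty\le2H$, take the functions $X_{uv}$ with $(u,v)\in E$. If $k\notin\Lambda$, take also the entry outside $E$ supplied by Lemma 10(b). This gives at most $J=(n^2+1)(4H+1)^n$ functions, and $J$ is moderate.

After enlarging the moderate number $M$, each of these functions $f$ has two properties:

- it is bounded by $M$ on the polydisc of radius $1/M$ about $A_0$;
- it has a Taylor coefficient at $A_0$, of order at most $n$, with modulus at least $1/M$.

For entries in $E$, the second property follows from (6) and $|(A_0)_{uv}|\ge\beta$. For the other entries it follows from Corollary 7 and Lemma 10(b).

Now set
$$\theta=\frac{2^{-s-1}}{Jn^3(4R)^{n^2}},\qquad \xi=(\theta/4)^{n^3},\qquad \varrho=\frac1{\lceil4M^{n+3}/\xi\rceil}.$$
All three have moderate reciprocals. The Taylor polynomial of degree $n$ of $x\mapsto f(A_0+\varrho x)$ has a coefficient of modulus at least $\varrho^n/M$. By Lemma 9, its modulus is at least $\xi\varrho^n/M$ outside a fraction $n^3\theta$ of $[-1,1]^E$. By Cauchy's estimate along complex lines, the remainder is at most
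$$M\sum_{l>n}(M\varrho)^l\le2M^{n+2}\varrho^{n+1}\le\frac{\xi\varrho^n}{2M}.$$
So $|f|\ge\xi\varrho^n/(2M)$ on $A_0+[-\varrho,\varrho]^E$, outside a set of volume at most $n^3\theta(2\varrho)^\nu$.

Divide $[-R,R]^E$ into $(2R/\varrho)^\nu$ cubes of side $\varrho$. In each cube that meets $\mathcal G$, apply this estimate at one point $A_0\in\mathcal G$ of that cube. The total volume discarded is at most $Jn^3\theta(4R)^\nu\le2^{-s-1}$. On the rest of $\mathcal G$, (ii) and (iii) hold for large enough $c_0$. $\square$

### B. Recovery in polynomial time

Increase $c_0$ so that $\eta\le\min\{e^{-nR},2^{-s}\}$, and let $A$ satisfy Proposition 11. By (i), a nonreal eigenvalue $\lambda$ has $|\operatorname{Im}e^\lambda|\ge\eta/2$. A real one has $e^\lambda\ge\eta$. So the principal logarithm $L=\operatorname{Log}B$ exists.

The spectral projectors of $B$ are those of $A$. Let $P_1,\dots,P_m$ be the projectors at the eigenvalues of $B$ in the open upper half-plane. Define the real matrices
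$$Q_j=2\pi i(P_j-\bar P_j),\qquad X(t)=L+\sum_{j=1}^mt_jQ_j,\quad t\in\mathbb Z^m .$$
By Theorem 1, $A=X(t^*)$ for some $t^*$. Here $|t_j^*|\le(nR+\pi)/(2\pi)$, so $\|t^*\|_2\le n^2R$. Each $X(t)$ has the form (1), with $k$ admissible and $\|k\|_\infty=\|t-t^*\|_\infty$. Put $\delta=\eta/(2H)$.

**Lemma 12.** *There is an absolute constant $c_1$ with the following property. Let $A$ satisfy Proposition 11, and let $\tilde B$ be rational with $\|\tilde B-B\|_F\le2^{-N^{c_1}}$. In time polynomial in $N$ and the bit length of $\tilde B$, one can compute rational matrices $\tilde L,\tilde Q_1,\dots,\tilde Q_m$ such that $\tilde X(t)=\tilde L+\sum_jt_j\tilde Q_j$ satisfies*
$$\|\tilde X(t)-X(t)\|_F\le\delta\quad\text{whenever }\|t\|_2\le H .$$

For a set $S$ of positions, define
$$\Phi_S(t)=\Big(\|t\|_2^2+\delta^{-2}\sum_{(u,v)\in S}\tilde X(t)_{uv}^2\Big)^{1/2}.$$
This is the distance from $\sum_jt_j(e_j,\tilde Q_j|_S/\delta)$ to $(0,-\tilde L|_S/\delta)$, and these $m$ generating vectors are independent. So Theorem 2 yields $t_S\in\mathbb Z^m$ with $\Phi_S(t_S)\le2^n\min\Phi_S$. If $m=0$, no search is needed.

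**Algorithm.** The input is $n$, $R$, $s$ and $\tilde B$.

1. Compute $\tilde L$ and the $\tilde Q_j$.
2. For each singleton $S=\{(u,v)\}$, compute $t_S$. Put $(u,v)$ in $\hat E$ if $\Phi_S(t_S)>H$.
3. Let $S$ be the complement of $\hat E$. Return $\tilde X(t_S)$ with its entries in $S$ set to zero.

**Theorem 13** (main result). *The algorithm is deterministic and runs in time polynomial in $N=n+R+s$ and the bit length of $\tilde B$. For every pattern $E$, the following holds for all $A\in[-R,R]^E$ outside a set of volume at most $2^{-s}$.*

*For every rational $\tilde B$ with $\|\tilde B-e^A\|_F\le2^{-N^{c_1}}$, the output has support exactly $E$ and is within Frobenius distance $2^{-s}$ of a solution of (3). If $E$ has no saturated component, that solution is unique and equals $A$.*

*Proof.* Apart from Step 1, the algorithm makes $n^2+1$ calls to Theorem 2 on inputs of polynomial length. On inputs outside the hypotheses it may simply be stopped at the polynomial time bound. Exclude the set in Proposition 11 and the null set in Theorem 8. We use two observations.

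First, if $S\cap E=\emptyset$, then $A$ vanishes on $S$. So $\Phi_S(t^*)\le n^2R+1\le2n^2R$, and hence $\Phi_S(t_S)\le H$.

Second, suppose that $\Phi_S(t)\le H$. Then $\|t\|_2\le H$, so $X(t)=A+2\pi iF(k)$ with $\|k\|_\infty\le2H$. Also
$$|X(t)_{uv}|\le H\delta+\delta<\eta\qquad\text{for }(u,v)\in S. \tag{7}$$

For $S=\{(u,v)\}$ with $(u,v)\in E$, inequality (7) would contradict Proposition 11(ii). Together with the first observation, this gives $\hat E=E$.

In Step 3 both observations apply. By (7) and Proposition 11(iii), the vector $k$ belonging to $t_S$ lies in $\Lambda$. By Theorem 8, $X(t_S)$ solves (3) and has support $E$. The output is within $\delta\le2^{-s}$ of it, and its entries in $E$ have modulus at least $\eta-\delta>0$. If no component is saturated, then $k=0$. $\square$

This gives a guarantee in the smoothed model of Spielman and Teng [16].

**Corollary 14.** *Let $A^0$ be any nonzero real matrix with entries of modulus at most $R-1$, and let $0<\varepsilon,p<1$. Form $A$ by adding independent uniform variables on $[-\varepsilon,\varepsilon]$ to the nonzero entries of $A^0$. If $s\ge n^2\log_2(1/\varepsilon)+\log_2(1/p)$, then the conclusion of Theorem 13 holds with probability at least $1-p$.*

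*Proof.* The density of $A$ on its pattern space is at most $\varepsilon^{-n^2}$. $\square$

### C. The worst case

**Proposition 15.** *Computing the optimal value of (3) is NP-hard. This remains true for integer matrices $B$ with distinct eigenvalues that have a sparsest real logarithm with entries $O(\log n)$.*

*Proof.* We reduce from the maximum cut problem for a simple graph on $\{1,\dots,g\}$, which is NP-hard [17]. Form a list of linear forms in $t=(t_0,\dots,t_g)$:

- for each vertex $j$, include $g$ copies of $t_j-t_0$ and $g$ copies of $t_j-5t_0$;
- for each edge $\{j,l\}$, include $t_j+t_l-6t_0$.

Let $K$ be the coefficient matrix of this list, with $b$ rows.

Consider $t\in(1+4\mathbb Z)^{g+1}$, so that $t_0\ne0$. If $t_j\notin\{t_0,5t_0\}$, replacing $t_j$ by $t_0$ creates at least $g$ zeros of $Kt$ and destroys at most $g-1$. If every $t_j$ lies in $\{t_0,5t_0\}$, an edge form vanishes exactly when its two endpoints have different values. Hence
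$$\min_t\|Kt\|_0=b-g^2-\text{(maximum cut size)},$$
and the minimum is attained with $t_0=1$ and all $t_j\in\{1,5\}$.

Let $J_0=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $U=K\otimes(0,1)$ and $y=\mathbf 1_{g+1}\otimes(1,0)^T$. Then $Uy=0$. Put
$$Z=\begin{bmatrix}I&U&0\\0&I&y\\0&0&1\end{bmatrix},\qquad B=Z\operatorname{diag}(D_1,D_2,1)Z^{-1},$$
where $D_1=\operatorname{diag}(g+2+l)_{l=1}^b$ and $D_2=\operatorname{diag}((j+2)J_0)_{j=0}^g$. The matrix $B$ is integral and has distinct eigenvalues. Every logarithm commutes with $B$, so the real logarithms are
$$Z\operatorname{diag}(L_1,L_2,0)Z^{-1}=\begin{bmatrix}L_1&UL_2-L_1U&-UL_2y\\0&L_2&-L_2y\\0&0&0\end{bmatrix}.$$
Here $L_1=\operatorname{Log}D_1$, and $L_2$ has blocks $\log(j+2)I+\frac\pi2t_jJ_0$ with $t_j\in1+4\mathbb Z$.

The $(l,j)$ block of $UL_2-L_1U$ is
$$K_{lj}\left(\tfrac\pi2t_j,\ \log(j+2)-\log(g+2+l)\right),$$
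and both of its entries are nonzero when $K_{lj}\ne0$. Also $UL_2y=\frac\pi2Kt$. So the logarithm has exactly $b+2\|K\|_0+6(g+1)+\|Kt\|_0$ nonzero entries, and the optimal value determines the maximum cut size. $\square$

*Remark 2.* Take $A$ to be such a sparsest logarithm, and take $\tilde B=B$. An algorithm satisfying Theorem 13 with an empty exceptional set would then compute maximum cuts in polynomial time.

## V. CONCLUSIONS

For every pattern and almost all weights, sparsity determines the network from $e^{hA}$ at any given sampling period. It determines the weights almost everywhere exactly when no component is saturated. For bounded weights outside a set of exponentially small volume, the network and a sparsest logarithm can be computed in polynomial time from polynomially many correct bits. The worst case is NP-hard. We have not optimized the polynomial bounds. It remains open which patterns allow efficient recovery under inverse-polynomial noise.

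## APPENDIX: PROOFS OF THE LEMMAS

### A. Proof of Lemma 4

We may assume that $C$ is the whole graph, with $n$ vertices and $\nu$ edges. The pairs $(A,\lambda)$ with $\lambda\in\sigma$ form a finite unramified covering of $\Omega$. So do the triples $(A,\lambda,\lambda')$ with $\lambda,\lambda'\in\sigma$ and $\lambda^d\ne\lambda'^d$. The monodromy orbits correspond to the irreducible components of these coverings, each of which has dimension $\nu$. It suffices to divide each covering into finitely many constructible sets, of which at most one has dimension $\nu$, that one being irreducible. Eigenvectors are taken up to scaling.

*One eigenvalue.* Consider $Ax=\lambda x$, where $\lambda\ne0$ and $x$ has support $S$. Fix $(\lambda,x)$. Row $u$ of $A$ is subject to a nontrivial or inconsistent affine condition whenever $u\in S$ or $u$ has an out-neighbour in $S$. If $S\ne C$, strong connectivity gives at least $|S|+1$ such rows. The dimension is then at most
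$$1+(|S|-1)+\nu-(|S|+1)<\nu .$$
For $S=C$, the solutions form an affine bundle over a torus, which is irreducible. This proves transitivity on $\sigma_C$. It also allows us to assume below that eigenvectors have no zero entry.

*Two eigenvalues.* Let $Ax=\lambda x$ and $Ax'=\lambda'x'$. Put $\tau=\lambda'/\lambda$ and $\rho_u=x'_u/x_u$. The conditions on row $u$ are
$$\sum_vA_{uv}x_v=\lambda x_u,\qquad\sum_vA_{uv}x_v\rho_v=\lambda\tau\rho_ux_u .$$
Divide the solutions into strata according to the set $U$ of vertices $u$ such that $\rho$ is constant on the out-neighbours of $u$. For $u\notin U$, the two conditions are independent. For $u\in U$, they reduce to one condition and require
$$\rho_v=\tau\rho_u\quad\text{for every out-neighbour }v\text{ of }u. \tag{8}$$
If $U=C$, following cycles gives $\tau^d=1$, which is excluded.

So for each $u$ we can choose a shortest path to $C\setminus U$, with endpoint $w(u)$ and length $l(u)\ge0$. By (8), $\rho_u=\tau^{-l(u)}\rho_{w(u)}$. Counting $\lambda$, $x$, $\tau$, $\rho|_{C\setminus U}$ and $A$, the stratum has dimension at most
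$$1+(n-1)+1+(n-|U|-1)+(\nu-2n+|U|)=\nu .$$
Equality requires that (8) hold identically in $\tau$ and $\rho|_{C\setminus U}$. A stratum of dimension $\nu$ therefore has two properties:

1. If $u\in U$, every out-neighbour $v$ has $(w(v),l(v))=(w(u),l(u)-1)$.
2. If $(w,l)$ is constant on the out-neighbours of $u$, then $u\in U$.

The second holds by the definition of $U$. Such a stratum is an affine bundle over an open subset of a torus, so it is irreducible.

It remains to show that at most one $U$ has these properties. Suppose that $(U',w',l')$ has them too. We show by induction on $l(u)$ that
$$w'(u)=w'(w(u)),\qquad l'(u)=l(u)+l'(w(u)),$$
and that $u\in U'$ whenever $u\in U$. This is trivial for $l(u)=0$. If $u\in U$, property 1 and the induction hypothesis show that $(w',l')$ is constant on the out-neighbours of $u$. Property 2 for $U'$ gives $u\in U'$, and property 1 for $U'$ gives the two formulas. Thus $U\subseteq U'$, and $U=U'$ by symmetry. $\square$

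### B. Proof of Lemma 5

Let $f(z)$ be the $(u,v)$ entry of $(zI-A)^{-1}$ if $d=1$, and of $(zI-A)^{-1}+(-zI-A)^{-1}$ if $d=2$. It has at most a simple pole at $\lambda$, with residue $(G_\lambda)_{uv}$. For $|z|$ greater than the spectral radius of $A$,
$$f(z)=d\sum_{l\ge0,\ l\equiv1\ (\mathrm{mod}\ d)}(A^l)_{uv}\,z^{-l-1}.$$
If $(u,v)\notin E^*(C)$, this series does not change when the rows and columns of $C$ are set to zero. The resulting matrix has no eigenvalue in $\sigma_C$, so the residue vanishes.

Now assume the positivity hypotheses and let $(u,v)\in E^*(C)$. Choose a corresponding walk, of length $l$ and weight $b>0$, through some $p\in C$. Then $(A^{l+t})_{uv}\ge b(A_C^t)_{pp}$ for every multiple $t$ of $d$. The series has nonnegative terms, and by Theorem 3 it diverges at $z=\lambda$. So $f(z)\to\infty$ as $z\downarrow\lambda$, and the residue is nonzero. $\square$

### C. Proof of Lemma 9

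For $\nu=1$, write $f=c\prod_j(x-z_j)$. Bounding the coefficients gives $b\le2^D|c|\prod_j\max\{1,|z_j|\}$. Outside a fraction $D\theta$ of $[-1,1]$, the point $x$ has distance at least $\theta$ from every root. There $|x-z_j|\ge\frac\theta2\max\{1,|z_j|\}$, so $|f(x)|\ge b(\theta/4)^D$.

For $\nu>1$, expand $f$ in powers of the last variable. Apply the induction hypothesis to a coefficient polynomial that has a coefficient of modulus at least $b$. Then apply the one-variable case and Fubini's theorem. $\square$

### D. Proof of Lemma 10

(a) On the polydisc of radius 1 about $A_0$, all eigenvalues have modulus at most $n(R+1)$. So $|\Delta|$ is moderate there. By Cauchy's estimate, $|\Delta|\ge\beta/2$ on a smaller polydisc whose radius has a moderate reciprocal. On that polydisc, $1/|\lambda|$ and $1/|\lambda-\lambda'|$ are moderate for distinct $\lambda,\lambda'\in\sigma$. Put $w=\partial_z\chi$. Then $|w(a,\lambda)|$ and its reciprocal are moderate, and so is the norm of
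$$P_\lambda=\operatorname{adj}(\lambda I-A)/w(a,\lambda). \tag{9}$$
By Cauchy's estimate again, its derivatives of order less than $n$ at $A_0$ are moderate.

(b) Let $W$ be the matrix with columns indexed by $\lambda\in\sigma$, rows indexed by $(u,v)\notin E$ and $|\alpha|<n$, and entries $\partial^\alpha(P_\lambda)_{uv}$. Put $\ell=r-\dim V$. If $\ell=0$, take $\mu=1$. Assume that $\ell\ge1$.

*The generic rank of $W$ is $\ell$.* Work over the field of meromorphic functions on a polydisc in $\Omega$. The spans of the rows with $|\alpha|\le j$ increase strictly with $j$ until they are closed under differentiation. Since $r\le n$, the row space of $W$ is closed under differentiation. A derivative of a row of its reduced echelon basis vanishes in all pivot columns, and is therefore zero. So $\ker W$ is spanned by constant vectors. The constant vectors in $\ker W$ are exactly the elements of $V$.

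*Construction of $\mu$.* From (9) and $\partial_e\lambda=-\partial_e\chi/w$, induction on $|\alpha|$ gives
$$\partial^\alpha(P_\lambda)_{uv}=g(a,\lambda)/w(a,\lambda)^{2|\alpha|+1},$$
with $g\in\mathbb Z[a,z]$ of total degree at most $(2|\alpha|+1)(n-1)$. Indeed, with $\mathcal D=w\,\partial_e-(\partial_e\chi)\,\partial_z$, one more derivative replaces $g$ by $w\,\mathcal Dg-(2|\alpha|+1)g\,\mathcal Dw$.

Bring all entries to the denominator $w^{2n-1}$ and reduce the numerators modulo $\psi$. Since $\psi$ is homogeneous and monic, this reduction preserves integrality and does not raise the total degree. We obtain
$$W=\widehat W\,Y\operatorname{diag}\big(w(a,\lambda)^{1-2n}\big),\qquad Y=(\lambda^j)_{0\le j<r,\ \lambda\in\sigma}, \tag{10}$$
where $\widehat W$ has entries in $\mathbb Z[a]$ of degree at most $2n^2$. The matrix $\widehat W$ depends only on $E$ and has generic rank $\ell$. Let $\mu$ be one of its nonzero $\ell\times\ell$ minors. Let $W_0$ consist of the corresponding $\ell$ rows of $W(A_0)$.

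*The estimate.* At $A_0$, the Vandermonde matrix $Y$ and the diagonal matrix in (10) have inverses of moderate norm. Since $|\mu(A_0)|\ge\beta$, the Cauchy–Binet formula shows that some $\ell\times\ell$ minor of $W_0$ has a moderate reciprocal. As $\|W_0\|$ is moderate, the $\ell$-th singular value $\varsigma$ of $W_0$ also has a moderate reciprocal. Finally, $V\subseteq\ker W_0$, and the two spaces have the same dimension. Therefore $\|W_0k\|_2\ge\varsigma\operatorname{dist}(k,V)$, which proves (b). $\square$

### E. Proof of Lemma 12

Draw discs of radius $\eta/8$ about the distinct eigenvalues of $B$. They are disjoint and avoid $(-\infty,0]$. On their boundaries, $|\det(zI-B)|\ge(\eta/8)^n$, so $\|(zI-B)^{-1}\|$ is moderate.

Let $B'$ be real with $\|B'-B\|_F\le2^{1-N^{c_1}}$. For large $c_1$, each disc contains equally many eigenvalues of $B'$ and of $B$, counted with multiplicity. The eigenvalues of $B'$ with imaginary part greater than $\eta/4$ are then simple and correspond to $P_1,\dots,P_m$. No eigenvalue of $B'$ has imaginary part within $\eta/8$ of this threshold. By the resolvent identity and Cauchy's formula, the corresponding projectors of $B'$ and $B$, and their principal logarithms, differ by at most a moderate multiple of $\|B'-B\|_F$. Since $H/\delta$ is moderate, we can choose $c_1$ so that these differences change $X(t)$ by at most $\delta/2$ for $\|t\|_2\le H$.

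Take $B'=\tilde B+\epsilon\operatorname{diag}(1,\dots,n)$. The discriminant of its characteristic polynomial is a nonzero polynomial in $\epsilon$ of degree less than $n^2$. So among $n^2$ sufficiently small rational values of $\epsilon$, of polynomial bit length, we find one for which $B'$ has distinct eigenvalues $z_1,\dots,z_n$. By Mahler's root separation bound [18], $\log(1/|z_j-z_l|)$ is polynomially bounded in the bit length of $B'$. The $z_j$ can be approximated to polynomially many bits in polynomial time [19]. Hence so can
$$P'_j=\prod_{l\ne j}\frac{B'-z_lI}{z_j-z_l},\qquad\operatorname{Log}B'=\sum_j(\operatorname{Log}z_j)P'_j .$$
We choose the accuracy so that rounding contributes at most $\delta/2$ to the error in $X(t)$. $\square$

## REFERENCES

[1] Z. Yue, J. Thunberg, and J. Gonçalves, "Inverse problems for matrix exponential in system identification: System aliasing," in *Proc. MTNS*, 2016, arXiv:1605.06973.

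[2] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan, and J. Gonçalves, "System aliasing in dynamic network reconstruction: Issues on low sampling frequencies," *IEEE Trans. Automat. Control*, vol. 66, pp. 5788–5801, 2021.

[3] P. C. B. Phillips, "The problem of identification in finite parameter continuous time models," *J. Econometrics*, vol. 1, 1973.

[4] L. P. Hansen and T. J. Sargent, "The dimensionality of the aliasing problem in models with rational spectral densities," *Econometrica*, vol. 51, pp. 377–387, 1983.

[5] J. R. Blevins, "Identifying restrictions for finite parameter continuous time models with discrete time data," *Econometric Theory*, vol. 33, pp. 739–754, 2017.

[6] J. Fuksa, J. Eisert, and I. Roth, "Estimating the generator of matrix exponential time-series," arXiv:2611.04521, 2026.

[7] C. Cedillo Vayson de Pradenne, J. Cotler, and H.-Y. Huang, "Learning Hamiltonians at long times," arXiv:2606.05690, 2026.

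[8] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, 1985.

[9] A. M. Frieze, "On the Lagarias–Odlyzko algorithm for the subset sum problem," *SIAM J. Comput.*, vol. 15, 1986.

[10] I. Zadik and D. Gamarnik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

[11] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[12] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.

[13] T. S. Cubitt, J. Eisert, and M. M. Wolf, "The complexity of relating quantum channels to master equations," *Comm. Math. Phys.*, vol. 310, 2012.

[14] N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[15] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.

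[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[17] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

[18] K. Mahler, "An inequality for the discriminant of a polynomial," *Michigan Math. J.*, vol. 11, 1964.

[19] V. Y. Pan, "Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding," *J. Symbolic Comput.*, vol. 33, 2002.
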